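# A CORRECTED EQUILIBRIUM CONDITION, WITH AN ELEMENTARY PROOF, FOR MULTI-OBJECTIVE RANKING AND SELECTION UNDER BERNOULLI DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits static budget allocation for selecting a Pareto set from independent Bernoulli observations with means in $(0,1)$. Zhao, Jin, and Lee (2022, Theorem 1) state an equilibrium condition for the optimal allocation. We obtain two results. (i) That theorem is false as printed: in an instance with three designs and two measures, no weights satisfy it. (ii) We prove a corrected condition by a single least-squares step, without the Karush-Kuhn-Tucker (KKT), minimax or Gärtner-Ellis theorems. The condition is necessary and sufficient for maximizing the exact decay rate of the probability of false selection, and for the problem with fixed reference designs. For the lower-bound problem of Zhao, Jin, and Lee, we prove necessity.

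## 1 INTRODUCTION

When designs can be evaluated only through noisy simulation, a limited budget must be divided among them. Ranking and selection studies how to do so. Optimal computing budget allocation (Chen et al. 2000) aims to make the probability of false selection (PFS) small, and Glynn and Juneja (2004) formulate this aim as maximizing the exponential decay rate of PFS.

With several performance measures, the target is the Pareto set (see Hunter et al. 2019 for a review). Li et al. (2017) maximize a lower bound on the decay rate, while Feldman and Hunter (2018) and Applegate et al. (2020) study the rate and tractable approximations to it. Zhao, Jin, and Lee (2022), henceforth ZJL, consider Bernoulli measures that are sampled separately. Their main theorem asserts that, at the optimum, every Pareto comparison and every non-Pareto comparison in a given measure have the same weighted increment. Their argument passes through Bonferroni bounds, the Gärtner-Ellis theorem and the KKT conditions.

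Valid optimality conditions for max-min allocation are known in the pure-exploration literature. Qin and You (2023, Section 3.3) give KKT conditions for strictly positive optimal allocations. Degenne and Koolen (2019, Section 3) obtain a dual description from a minimax result, with the arguments of the divergence reversed. These are the works closest to ours, and our corrected condition is the counterpart of theirs in the setting of ZJL.

This work makes two contributions, both for static allocations and independent Bernoulli observations with means in $(0,1)$. (i) We show that the theorem of ZJL cannot be proved at its printed strength, because it is false. (ii) We give a short, self-contained proof of a corrected theorem. It needs no duality theorem, constraint qualification or closed form for the rates, and it allows zero budget ratios.

The least-squares device is classical. It is the nearest-point argument behind the proof of the minimax theorem in von Neumann and Morgenstern (1944), with the squared positive part used by Brown and von Neumann (1950); see also Blackwell (1956) and Calder (2025). What we add is its direct use on this problem, together with the counterexamples.

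Section 2 sets out the problem. Section 3 derives the decay rate and the corrected equilibrium. Section 4 disproves the published statement, and Section 5 concludes.

## 2 PROBLEM STATEMENT

There are $h\ge2$ designs, indexed by $S=\{1,\dots,h\}$, and $v$ measures, indexed by $\mathcal V=\{1,\dots,v\}$. A pair $s=(i,j)\in S\times\mathcal V$ is called a *cell*. We use the following notation:

- $q_s$: the mean of cell $s$, where smaller is better;
- $N$, $n_s$: the total budget and the number of observations of cell $s$;
- $\boldsymbol\alpha$: an *allocation*, that is, a vector with $\alpha_s\ge0$ and $\sum_s\alpha_s=1$, where cell $s$ is *funded* if $\alpha_s>0$;
- $S_p$, $\overline S_p$: the Pareto set of the matrix $\boldsymbol q$ and its complement;
- $\partial_s$: the partial derivative with respect to $\alpha_s$.

**Definition 1** (Dominance): In a matrix $\boldsymbol x\in[0,1]^{hv}$, design $l$ dominates design $i$ if $x_{lj}\le x_{ij}$ for all $j$, with at least one strict inequality. The Pareto set of $\boldsymbol x$ consists of the undominated designs.

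PFS is the probability that the matrix of sample means has a Pareto set different from $S_p$.

**Assumption 1** All observations are independent, and those of cell $s$ are Bernoulli with mean $q_s\in(0,1)$.

**Assumption 2** The $n_s$ are deterministic and sum to $N$, with $n_s\to\infty$ and $n_s/N\to\alpha_s$ as $N\to\infty$.

For $t\in[0,1]$, let
$$I_s(t)=t\log\frac{t}{q_s}+(1-t)\log\frac{1-t}{1-q_s},$$
and write $\boldsymbol I(\boldsymbol x)=(I_s(x_s))_s$. Each $I_s$ is continuous, nonnegative and strictly convex, and vanishes only at $q_s$. For a nonempty compact convex set $C\subseteq[0,1]^{hv}$ and any $\boldsymbol\alpha\ge0$, define
$$F_C(\boldsymbol\alpha)=\min_{\boldsymbol x\in C}\ \boldsymbol\alpha\cdot\boldsymbol I(\boldsymbol x).$$
This is a continuous function of $\boldsymbol\alpha$. The pairwise rates of ZJL are the special cases
$$G_{ij,lj}=F_{\{x_{lj}\le x_{ij}\}},\qquad G^{non}_{kj,lj}=F_{\{x_{kj}\le x_{lj}\}}=G_{lj,kj}.$$

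## 3 ASYMPTOTIC OPTIMAL BUDGET ALLOCATION STRATEGY

### 3.1 Rate Function of the Probability of False Selection

A false selection either loses a Pareto design or admits a non-Pareto design. These two errors correspond to the sets
$$A_{il}=\{\boldsymbol x: x_{lj}\le x_{ij}\ \ \forall j\},\qquad i\in S_p,\ l\ne i,$$
$$B_{k\varphi}=\{\boldsymbol x: x_{k\varphi(l)}\le x_{l\varphi(l)}\ \ \forall l\ne k\},\qquad k\in\overline S_p,\ \varphi:S\setminus\{k\}\to\mathcal V.$$
Let $\mathcal E$ be the family of all these sets. Such decompositions appear in Applegate et al. (2020) and Crépon et al. (2025). The constraints of $A_{il}$ involve disjoint pairs of cells, so $F_{A_{il}}=\sum_jG_{ij,lj}$.

The following proposition uses the standard method of types (Cover and Thomas 2006).

**Proposition 1** Under Assumptions 1 and 2,
$$\lim_{N\to\infty}-\frac1N\log PFS=R(\boldsymbol\alpha):=\min_{C\in\mathcal E}F_C(\boldsymbol\alpha).$$

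*Proof.* Let $E$ be the set of matrices whose Pareto set differs from $S_p$. By Definition 1, $E\subseteq\bigcup\mathcal E$. Conversely, a point of $C\in\mathcal E$ at which all the defining inequalities are strict lies in $E$. Such points form a relatively open subset of the cube. They are dense in $C$, as one sees by mixing with the matrix whose row $l$ (for $A_{il}$) or row $k$ (for $B_{k\varphi}$) is zero and whose other entries are one.

If $nt\in\{0,\dots,n\}$, then
$$Pr(\mathrm{Bin}(n,q_s)=nt)=e^{-nI_s(t)}\,Pr(\mathrm{Bin}(n,t)=nt).$$
The last factor lies in $[1/(n+1),1]$ because $nt$ is a mode. Let $m_N$ be the minimum of $\sum_sn_sI_s(x_s)$ over the attainable matrices of sample means in $E$. There are at most $(N+1)^{hv}$ attainable matrices, so
$$(N+1)^{-hv}e^{-m_N}\le PFS\le (N+1)^{hv}e^{-m_N}.$$
The attainable matrices form a grid whose mesh tends to zero, and $\sum_s(n_s/N)I_s(x_s)\to\boldsymbol\alpha\cdot\boldsymbol I(\boldsymbol x)$ uniformly. By the first paragraph, $m_N/N\to R(\boldsymbol\alpha)$. □

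The next lemma is a special case of the envelope theorem of Danskin (1966). It is needed only to express the equilibrium through derivatives.

**Lemma 1** If $\boldsymbol x$ attains $F_C(\boldsymbol\alpha)$ and $\alpha_s>0$, then $\partial_sF_C(\boldsymbol\alpha)$ exists and equals $I_s(x_s)$.

*Proof.* All minimizers have the same coordinate $x_s$, since otherwise a midpoint would be strictly better. For small $|t|$, let $\boldsymbol x(t)$ attain $F_C(\boldsymbol\alpha+t\boldsymbol e_s)$, where $\boldsymbol e_s$ is the unit vector of cell $s$. Then
$$tI_s(x_s(t))\le F_C(\boldsymbol\alpha+t\boldsymbol e_s)-F_C(\boldsymbol\alpha)\le tI_s(x_s).$$
As $t\to0$, every limit point of $\boldsymbol x(t)$ attains $F_C(\boldsymbol\alpha)$, so $x_s(t)\to x_s$. Dividing by $t$ gives the claim. □

### 3.2 Asymptotic Optimal Budget Allocation Problem

An allocation *asymptotically minimizes PFS* if it maximizes $R$. ZJL work with two related problems over allocations. The first maximizes their lower bound on the rate:
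$$\text{Problem }\boldsymbol P:\quad\max\ L(\boldsymbol\alpha):=\min\Big\{\min_{i\in S_p,\,l\ne i}\sum_jG_{ij,lj},\ \ \min_{k\in\overline S_p}\max_{l\ne k}\min_jG^{non}_{kj,lj}\Big\}.$$
The second compares each design $a$ with a single *reference design* $r_a\ne a$:
$$\text{Problem }\boldsymbol T:\quad\max\ \min\Big\{\min_{i\in S_p}\sum_jG_{ij,r_ij},\ \ \min_{k\in\overline S_p,\,j\in\mathcal V}G^{non}_{kj,r_kj}\Big\}.$$
ZJL take $r_a$ to be a design that appears to dominate $a$ with the smallest decay rate. We allow any fixed choice, and we do not assume that the problems are equivalent. One theorem serves for all three objectives.

**Theorem 1** Let $\mathcal C$ be a finite nonempty family of nonempty compact convex subsets of $[0,1]^{hv}$, and let $F=\min_{C\in\mathcal C}F_C$. Let $\boldsymbol\alpha^*$ be an allocation and put $z=F(\boldsymbol\alpha^*)$.

(a) The allocation $\boldsymbol\alpha^*$ maximizes $F$ if and only if some finite convex combination $\boldsymbol y=\sum_mp_m\boldsymbol I(\boldsymbol x^m)$, with all $\boldsymbol x^m\in\bigcup\mathcal C$, satisfies
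$$y_s\le z\quad\text{for every cell }s.\tag{1}$$

(b) If $\boldsymbol\alpha^*$ maximizes $F$, there are weights $\lambda_C\ge0$ of sum one, vanishing unless $F_C(\boldsymbol\alpha^*)=z$, such that
$$\sum_{C\in\mathcal C}\lambda_C\,\partial_sF_C(\boldsymbol\alpha^*)=z\quad\text{for every funded cell }s.\tag{2}$$
If every cell is funded, the existence of such weights is also sufficient.

*Proof.* (a) Let $K$ be the set of all these convex combinations. It is compact, being the convex hull of a compact subset of $\mathbb R^{hv}$, and $F(\boldsymbol\beta)=\min_{\boldsymbol y\in K}\boldsymbol\beta\cdot\boldsymbol y$ for all $\boldsymbol\beta\ge0$. If (1) holds, then $F(\boldsymbol\alpha)\le\boldsymbol\alpha\cdot\boldsymbol y\le z$ for every allocation $\boldsymbol\alpha$.

Conversely, let $\boldsymbol\alpha^*$ be a maximizer. By scaling, $F(\boldsymbol\beta)\le z\sum_s\beta_s$ for all $\boldsymbol\beta\ge0$. Choose $\boldsymbol y\in K$ to minimize $\sum_s(y_s-z)_+^2$, and put $\beta_s=(y_s-z)_+$. The gradient of this sum at $\boldsymbol y$ is $2\boldsymbol\beta$. Since $K$ is convex, $\boldsymbol\beta\cdot(\boldsymbol y'-\boldsymbol y)\ge0$ for all $\boldsymbol y'\in K$. Therefore
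$$z\sum_s\beta_s\ \ge\ F(\boldsymbol\beta)\ =\ \boldsymbol\beta\cdot\boldsymbol y\ =\ z\sum_s\beta_s+\sum_s\beta_s^2 .$$
Hence $\boldsymbol\beta=0$, which is (1).

(b) Take $\boldsymbol y$ from (a), with all $p_m>0$. Each $\boldsymbol\alpha^*\cdot\boldsymbol I(\boldsymbol x^m)$ is at least $z$, while their average $\boldsymbol\alpha^*\cdot\boldsymbol y$ is at most $z$. So each equals $z$, and $y_s=z$ at every funded cell. Assign each $\boldsymbol x^m$ to one set $C$ containing it, and let $\lambda_C$ be the total weight assigned to $C$. Each point assigned to $C$ attains $F_C(\boldsymbol\alpha^*)=z$, so Lemma 1 turns $y_s=z$ into (2).

If every cell is funded and (2) holds, choose $\boldsymbol x^C$ attaining $F_C(\boldsymbol\alpha^*)$. By Lemma 1, $\sum_C\lambda_C\boldsymbol I(\boldsymbol x^C)$ satisfies (1). □

**Corollary 1** Suppose Assumptions 1 and 2 hold. In each case below, $z$ is the value of the relevant objective at $\boldsymbol\alpha^*$, and derivatives are taken at $\boldsymbol\alpha^*$.

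(a) An allocation $\boldsymbol\alpha^*$ asymptotically minimizes PFS if and only if (1) holds for $\mathcal C=\mathcal E$. It then satisfies (2).

(b) An allocation $\boldsymbol\alpha^*$ solves $\boldsymbol T$ if and only if (1) holds for the family of sets $A_{ir_i}$ and $\{x_{kj}\le x_{r_kj}\}$, where $i\in S_p$, $k\in\overline S_p$, $j\in\mathcal V$. There are then weights $w_i,u_{kj}\ge0$, vanishing on the terms of $\boldsymbol T$ that exceed $z$, with $\sum_iw_i+\sum_{k,j}u_{kj}=1$ and
$$\sum_{i\in S_p}w_i\,\partial_{aj}G_{ij,r_ij}+\sum_{k\in\overline S_p}u_{kj}\,\partial_{aj}G^{non}_{kj,r_kj}=z\quad\text{for every funded }(a,j).\tag{3}$$

(c) Let $\boldsymbol\alpha^*$ solve $\boldsymbol P$, and for each $k\in\overline S_p$ let $r_k$ attain the maximum over $l$ in $L(\boldsymbol\alpha^*)$. Then the conclusions of (b) hold with all the sets $A_{il}$ in place of the $A_{ir_i}$. Accordingly, there is one weight $w_{il}$ per pair, and the first sum in (3) becomes $\sum_{i\in S_p,\,l\ne i}w_{il}\,\partial_{aj}G_{ij,lj}$.

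*Proof.* Parts (a) and (b) are Theorem 1 for the stated families, with Proposition 1 in case (a). For (c), the function $F$ of the stated family is at most $L$ everywhere and equals $L$ at $\boldsymbol\alpha^*$. Hence $\boldsymbol\alpha^*$ maximizes $F$, and Theorem 1 applies. □

Equation (3) says that every funded cell has the same marginal value, once all the comparisons that use it are counted. In particular, if $z>0$, the ratio of the left side of (3) at a funded Pareto cell to that at a funded non-Pareto cell is one.

## 4 COUNTEREXAMPLES TO THE PUBLISHED EQUILIBRIUM

Theorem 1 of ZJL asserts that an allocation which asymptotically minimizes PFS satisfies
$$\frac{w_i\,\Delta G_{ij,r_ij}}{u_{kj}\,\Delta G^{non}_{kj,r_kj}}=1\quad\forall i\in S_p,\ k\in\overline S_p,\ j\in\mathcal V,\qquad\quad\sum_iw_i+\sum_{k,j}u_{kj}=1.\tag{4}$$
There $\Delta G$ is called the total increment. Following the accompanying proof, we take it to be the sum of the two partial derivatives of $G$. In that proof, $w_i$ and $u_{kj}$ are the multipliers of $\boldsymbol T$.

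Part of (4) follows from Corollary 1. Suppose that both cells of a comparison are funded and occur in no other positively weighted comparison. Adding the two equations (3) for these cells shows that its weighted increment is $2z$. When $z>0$, the ratio in (4) is therefore one for any Pareto comparison and non-Pareto comparison that both have this property. The unrestricted statement fails, as we now show.

**Lemma 2** If $q_{ij}\ge q_{lj}$, then $G_{ij,lj}\equiv0$. If $q_{ij}<q_{lj}$, then $G_{ij,lj}$ is attained with $x_{ij}=x_{lj}\in[q_{ij},q_{lj}]$ and all other entries at their means. In this case it is positive exactly when both cells are funded, and both partial derivatives are then positive.

*Proof.* In the first case take $\boldsymbol x=\boldsymbol q$. In the second, if one cell is unfunded, move it to the mean of the other at no cost. If both are funded, the cost is strictly convex in $(x_{ij},x_{lj})$, and its only local minimum on $[0,1]^2$ is infeasible. So the constrained minimizer has $x_{ij}=x_{lj}$. Along this line the derivative is negative at $q_{ij}$ and positive at $q_{lj}$. The common value thus lies strictly between the two means, and Lemma 1 completes the proof. □

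**Proposition 2** Let $h=3$, $v=2$ and
$$\boldsymbol q_1=(0.4,\,0.2),\qquad\boldsymbol q_2=(0.2,\,0.6),\qquad\boldsymbol q_3=(0.6,\,0.4).$$
Then $L=R$, and every maximizer funds all cells. At any maximizer, with $r_3=1$ and any choice of $r_1,r_2$, no real weights satisfy (4), even after the denominators are cleared.

*Proof.* Here $S_p=\{1,2\}$, and design 3 is dominated by design 1 only.

Since $G^{non}_{32,22}\equiv0$, the non-Pareto term of $L$ is $\min_jG^{non}_{3j,1j}$. For any $\varphi$ with $\varphi(1)=j$, we have $F_{B_{3\varphi}}\ge G^{non}_{3j,1j}$. Equality holds when $\varphi(2)=2$, because the minimizer in Lemma 2 has $x_{32}\le0.4<q_{22}=x_{22}$. Hence $L=R$.

By Lemma 2, $L$ is positive at the equal allocation. The Pareto set changes if any one of $q_{11},q_{12},q_{21}$ is replaced by $1$, or any one of $q_{22},q_{31},q_{32}$ by $0$. Thus $R=0$ whenever some cell is unfunded, and every maximizer funds all cells. At such an allocation, design 1 appears to dominate design 3 with rate zero and design 2 does so with positive rate. The rule of ZJL therefore gives $r_3=1$.

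Write $d_{ij}=\Delta G_{ij,r_ij}$ and $b_j=\Delta G^{non}_{3j,1j}$. We apply Lemma 2 to each:

- $d_{22}=0$, because $q_{22}$ is the largest mean in measure 2;
- $d_{12}>0$ and $d_{21}>0$, because $q_{12}$ and $q_{21}$ are the smallest means in their measures;
- $b_1>0$ and $b_2>0$, because $q_{1j}<q_{3j}$ for both $j$.

The first fact already rules out the ratio in (4). With denominators cleared, (4) reads $w_id_{ij}=u_{3j}b_j$. Taking $(i,j)=(2,2),(1,2),(1,1),(2,1)$ in turn gives $u_{32}=0$, $w_1=0$, $u_{31}=0$ and $w_2=0$. The weights cannot sum to one. □

**Remark 1** The failure of the ratio does not depend on our reading of "total increment". The function $G_{22,r_22}$ is identically zero, so any increment of it is zero.

Excluding zero increments does not repair the statement when the weights are multipliers.

**Proposition 3** Suppose that $\overline S_p\ne\emptyset$, that $\boldsymbol\alpha^*$ funds every cell, and that the same weights satisfy (3) and (4). Then $a\mapsto r_a$ is a permutation of $S$.

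*Proof.* Fix $j$. For each design $a$, let $g_a$ be its comparison with $r_a$ in measure $j$, and let $\mu_a$ be the weight of that comparison, namely $w_a$ or $u_{aj}$. By (4), the $h$ numbers $\mu_a\Delta g_a$ have a common value $c\ne0$. Summing (3) over the $h$ cells of measure $j$ gives $hc=hz$.

Suppose some design $a$ is the reference of no design. Then (3) at $(a,j)$ reads $\mu_a\partial_{aj}g_a=z=\mu_a\Delta g_a$, so $\mu_a\partial_{r_aj}g_a=0$. But $c\ne0$ forces $\mu_a\ne0$ and $g_a\not\equiv0$, and Lemma 2 then gives $\partial_{r_aj}g_a>0$. This contradiction shows that the reference map is onto. □

The proof uses only that the left side of (3) is the same for all cells, so it covers every choice of KKT multipliers.

For an example, take $v=1$, $h=3$, $q_{11}<q_{21}<q_{31}$ and $r_2=r_3=1$. Then $R$, $L$ and the objective of $\boldsymbol T$ all equal $\min\{G_{11,21},G_{11,31}\}$. Every maximizer funds all cells, and every increment in (4) is positive. Since $r_2=r_3$, no multipliers satisfy (4).

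**Remark 2** Suppose instead that the weights may be any positive numbers, that $\overline S_p\ne\emptyset$, and that all $\Delta G^{non}_{kj,r_kj}$ are positive. Then (4) is solvable exactly when $\Delta G_{ij,r_ij}=\xi_i\eta_j$ for some positive numbers $\xi_i,\eta_j$. Indeed, (4) forces $w_i\Delta G_{ij,r_ij}$ to be positive and independent of $i$. Conversely, take $w_i=1/\xi_i$ and $u_{kj}=\eta_j/\Delta G^{non}_{kj,r_kj}$, and normalize. This equivalence makes no use of optimality.

## 5 CONCLUSION

We have examined the equilibrium condition for Pareto set selection from independent Bernoulli observations with means in $(0,1)$. (i) The published identity (4) is false in general. (ii) Optimal allocations balance the marginal values of their funded cells, as in (2) and (3), and this follows from one least-squares step.

For problem $\boldsymbol P$ we have proved necessity only, since its objective contains a maximum over designs. All our results concern static allocations. They give no guarantee for sequential procedures that track such allocations, which can lose exponential decay even with a single objective (Li and Wan 2026).
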